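Claude

*Autonomous unpublished manuscript*

*Mathematics*

## On the Quickest Detection of a Small Smooth Change of a Distribution Density by Recursive Kernel Estimates

**ABSTRACT.** Independent observations on the $p$-dimensional torus are uniform up to an unknown moment. Afterwards they have an unknown density from a Sobolev ball of order $s>0$, at $L_2$-distance at least $\varepsilon$ from the uniform one. The exact asymptotics of the minimax detection delay is found as $\varepsilon\to0$, provided the mean time $\gamma$ to a false alarm exceeds $\varepsilon^{-2-p/(2s)}$ by a factor larger than every power of $\log(1/\varepsilon)$. It is attained by one rule, built from recursive kernel estimates, which uses neither the ball nor $\varepsilon$. For $s<p/2$ the delay undergoes a phase transition as $\gamma$ grows, and for very large $\gamma$ it is determined by the best constant in Nash's inequality for nonnegative functions.

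**Key words:** recursive estimate, integral square deviation, change detection, minimax delay.

**1.** Independent observations $X_1,X_2,\dots$ with values in $T=\mathbb R^p/\mathbb Z^p$, $p\ge1$, arrive one at a time. For data arriving in this way Wolverton and Wagner [1] proposed the density estimate

$$f_n(x)=f_{n-1}(x)+n^{-1}\big[a_n^pK(a_n(x-X_n))-f_{n-1}(x)\big].\tag{1}$$

Nadaraya and Babilua [2] found the limit law of its integral square deviation in $\mathbb R^p$, as Bickel and Rosenblatt [3] had done for the ordinary kernel estimate. Such a law serves to test fit, and a recursion allows the test to be repeated while the data keep coming. We ask how soon a departure from the hypothesized density can be noticed, and whether recursive estimates suffice to notice it that soon.

Fix $s,R>0$ and put $q=p/(2s)$. We write $\|\cdot\|$ for $L_2$-norms and take Fourier transforms with the factor $e^{-2\pi i\xi x}$. Let $\mathcal F_\varepsilon$ be the set of densities on $T$ with

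$$\sum_{k\in\mathbb Z^p}|k|^{2s}|\hat f(k)|^2\le R^2,\qquad \|f-1\|\ge\varepsilon .$$

Under $P_{\nu,f}$ the first $\nu$ observations are uniform and the others have density $f$. Under $P_\infty$ all are uniform. A rule is a possibly randomized stopping time $N\ge 1$. With $\mathcal A_\nu$ denoting the past at time $\nu$, its delay in Lorden's sense [4] and the minimax delay are

$$\mathcal D(N)=\sup_{f\in\mathcal F_\varepsilon}\sup_{\nu\ge0}\operatorname{ess\,sup}E_{\nu,f}\big[(N-\nu)_+\mid\mathcal A_\nu\big],\qquad \mathcal D^*=\inf_{E_\infty N\ge\gamma}\mathcal D(N).$$

For a fixed $f$ and $\gamma\to\infty$, the least delay is asymptotically $\log\gamma$ divided by the Kullback–Leibler divergence [4–6]. Rules that do not know $f$ are studied in this regime in [7, 8]. For high-dimensional Gaussian means, delay bounds of unspecified constant are given in [9]. Exact constants for Sobolev alternatives are known for tests with fixed sample size and level [10, 11], and in Gaussian white noise for moderately small error probabilities (see [12]). Orders of magnitude for prescribed error probabilities in the Gaussian model are given in [13].

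Our answer is expressed through the functions

$$\psi(z)=z-\log(1+z),\qquad h(z)=(1+z)\log(1+z)-z,$$

where $h(z)=\infty$ for $z<-1$. Put

$$I_\varepsilon(n)=\inf\Big\{\frac12\int\psi(nv(\xi))\,d\xi+n\int h(g(x))\,dx\Big\}.\tag{2}$$

The infimum is taken over nonnegative $v\in L_1(\mathbb R^p)$ and real $g\in L_2(\mathbb R^p)$ such that

$$\int(v+|\hat g|^2)\,d\xi\ge\varepsilon^2,\qquad\int|\xi|^{2s}(v+|\hat g|^2)\,d\xi\le R^2 .$$

Here $v$ stands for the spectrum of a faint random ripple spread over $T$, and $g$ for a localized peak.

Since $\psi(z)/z$ increases and $\psi(z)/z^2$ decreases,

$$tI_\varepsilon(n)\le I_\varepsilon(tn)\le t^2I_\varepsilon(n),\qquad t\ge1.\tag{3}$$

Also $0<I_\varepsilon(n)\le n\varepsilon^2/2$. To see positivity, note that the ball $|\xi|^{2s}\le2R^2/\varepsilon^2$ carries at least $\varepsilon^2/2$ of the integral of $v+|\hat g|^2$. If the first term of (2) is small, so is the share of $v$, by Jensen's inequality. If the second is small, so is the share of $g$, because $h(z)\ge c\min(z^2,|z|)$ and the norm of $\hat g$ on the ball is at most $\|g1_{|g|\le1}\|+C\|g1_{|g|>1}\|_1$.

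Thus for every $L>0$ the equation $I_\varepsilon(n)=L$ has a unique root $n^*(L)$.

**Theorem 1.** *There is a rule $N_\gamma$, depending only on $\gamma$ and $p$, with $E_\infty N_\gamma\ge\gamma$ and the following property. Let $s,R>0$ be fixed, $\varepsilon\to0$, and*

$$L=\log(\gamma\varepsilon^{2+q}),\qquad L/\log\log(1/\varepsilon)\to\infty .$$

*Then*

$$\mathcal D^*\sim\mathcal D(N_\gamma)\sim n^*(L).$$

*The same holds for Pollak's delay $\sup_f\sup_\nu E_{\nu,f}(N-\nu\mid N>\nu)$.*

There is no upper restriction on $\gamma$, and the densities need not be bounded. To make the answer explicit, let $\omega_p$ be the volume of the unit ball and put

$$A=\frac{(q+1)q^q}{2\omega_p(q+2)^{q+1}},\qquad B=\inf\Big\{\int U:\ U\ge0,\ \|U\|=1,\ \int|\xi|^{2s}|\hat U|^2\le1\Big\},$$

$$\Phi(z)=\inf_{0<x,y<1}\Big\{z^2\frac{x^{2+q}}{y^{q}}+z\frac{(1-x)^{(1+q)/2}}{(1-y)^{q/2}}\Big\}.$$

The number $B>0$ is the best constant in Nash's inequality of order $s$ for nonnegative functions. For $s=1$ it was computed in [14].

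**Theorem 2.** *Let the conditions of Theorem 1 hold.*

a) *If $s\ge p/2$ and $L\varepsilon^{2q}\to0$, then*

$$\mathcal D^*\sim R^q\varepsilon^{-2-q}\sqrt{L/A}.\tag{4}$$

b) *If $s>p/2$, then putting $g=0$ in (2) does not change the asymptotics. If also $L\varepsilon^{2q}\to\infty$, then $\mathcal D^*\sim2L/\varepsilon^2$.*

c) *If $s<p/2$ and $\Lambda=(q-1)B\log(1/\varepsilon)$, then*

$$\mathcal D^*\sim\frac{R^q\Lambda}{A\varepsilon^{3+q}}\,\Phi^{-1}\Big(\frac{A\varepsilon^2L}{\Lambda^2}\Big).\tag{5}$$

*There is a number $z_q\in(0,1]$ such that (4) holds if and only if $\limsup A\varepsilon^2L/\Lambda^2\le z_q^2$. If $\varepsilon^2L/\Lambda^2\to\infty$, then*

$$\mathcal D^*\sim\frac{R^qL}{(q-1)B\,\varepsilon^{1+q}\log(1/\varepsilon)} .$$

**2.** We now construct $N_\gamma$. Fix even nonnegative functions $b_1,b_2,\dots\in C_c^\infty(\mathbb R^p)$ such that every even nonnegative function in $C_c$ is a uniform limit of some of them, with supports in a common compact set.

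For $l\ge3$ put $n_l=\lceil e^{\sqrt l}\rceil$ and $d_l=\lceil n_l/l\rceil$. A *tuning* of order $l$ has two parts.

1⁰. A function $b\in\{b_1,\dots,b_l\}$ and numbers $a,\sigma^{-1}\in\{e^{i/l}:0\le i\le l^2\}$ with $\sigma\max b<1$.

2⁰. A *peak* $(\Omega,W)$. For some $1\le i,m\le l$, the set $\Omega$ is a union of $m$ dyadic cubes of side $2^{-i}$. The function $W$ vanishes off $\Omega$ and is constant on each cube, with values in $2^{-i}\mathbb Z\cap[-2^i,2^i]$. Its penalty is $\mathrm{pen}=(p+5)im$. The empty peak is also allowed, with penalty $0$.

There are at most $2^{(p+4)im}$ peaks with given $i,m$, so the sum of $e^{-\mathrm{pen}}$ over all peaks is at most $2$.

Given a tuning, put $n=n_l$, $\chi=1_{\Omega^c}$ and $\beta_k=\sigma b(k/a)$. Define kernels $K_j$ and estimates $g_j$ by $g_0=0$ and

$$\hat K_j(k)=\frac{\beta_k}{n-(n-j)\beta_k},\qquad g_j=g_{j-1}+\chi(X_j)K_j(\cdot-X_j)-K_j*(\chi+g_{j-1}).\tag{6}$$

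For the empty peak, $1+g_j$ obeys a recursion of type (1) in which the subtracted term is smoothed too. It is a Kalman filter for each Fourier coefficient. Since $(1-\hat K_j)\hat K_{j-1}=\hat K_j$,

$$g_j=\sum_{i\le j}\big[\chi(X_i)K_j(\cdot-X_i)-K_j*\chi\big].$$

Following the idea of nonanticipating estimation [15, 16], put $\zeta_j=\chi g_j+W$ and

$$Z=\sum_{j=0}^{n-1}\Big[\zeta_j(X_{j+1})-\int(e^{\zeta_j}-1)\Big],\qquad M_l=\max_{\text{tunings}}(Z-\mathrm{pen}).$$

The inequality $ze^{1-z}\le1$ gives $E_\infty e^Z\le1$. Hence

$$E_\infty e^{M_l}\le2l(l^2+1)^2\le3l^5.\tag{7}$$

Compute $M_l$ on each window $X_{t+1},\dots,X_{t+n_l}$, $t=0,d_l,2d_l,\dots$. Let $N_\gamma$ be the first moment at which a window of some order $l$ ends with

$$M_l\ge\log(\gamma l^{10}/n_l).$$

At most $tl/n_l$ windows of order $l$ end by time $t$. By (7),

$$P_\infty(N_\gamma\le t)\le\frac{3t}\gamma\sum_{l\ge3}l^{-4}\le \frac t{2\gamma},$$

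and therefore $E_\infty N_\gamma\ge\gamma$.

**3.** In this section we study (2) as $\varepsilon\to0$, with $n=n(\varepsilon)$ arbitrary.

Notation.

$$a=(R/\varepsilon)^{1/s},\quad\kappa=a^p,\quad H=\varepsilon\sqrt\kappa=R^q\varepsilon^{1-q},\quad\tau=n\varepsilon^2/\kappa,$$

$$\sigma=\min\{1,\ \tau,\ H^{-1}\log(e+H)\},\qquad\Gamma=\sigma n\varepsilon^2=\sigma\tau\kappa,$$

$$\psi^*(y)=-\log(1-y)-y,\qquad h^*(y)=e^y-1-y .$$

The last two functions are the convex conjugates of $\psi$ and $h$. The *moment* of a measure $\mu$ is $\int|\xi|^{2s}d\mu$. The mass and moment of a pair $(V,u)$ are those of $(V+|\hat u|^2)d\xi$. The substitution $v(\xi)=\varepsilon^2\kappa^{-1}V(\xi/a)$, $g(x)=Hu(ax)$ gives

$$\frac{I_\varepsilon(n)}\Gamma=\inf\Big\{\frac1{2\sigma\tau}\int\psi(\tau V)+\frac1{\sigma H^2}\int h(Hu)\Big\},\tag{8}$$

over pairs of mass at least $1$ and moment at most $1$.

It suffices to prove each limit assertion along a subsequence of an arbitrary sequence. We may therefore assume that

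$$\sigma\to\sigma_0,\qquad\sigma/\tau\to\rho,\qquad\sigma H/\log(e+H)\to\vartheta,$$

with all three limits in $[0,1]$. Put

$$\Psi(z)=\lim\frac{\psi(\tau z)}{\sigma\tau},\qquad\Psi^*(y)=\lim\frac{\psi^*(\sigma y)}{\sigma\tau},\qquad z\ge0,\quad 0\le y<1/\sigma_0 .$$

If $\sigma_0\rho>0$, these are rescalings of $\psi$ and $\psi^*$. If $\sigma_0>0=\rho$, they equal $z/\sigma_0$ and $0$. If $\sigma_0=0$, they equal $z^2/(2\rho)$ and $\rho y^2/2$, with the convention $0/0=0$. In every case $\Psi(z)=\sup_y(yz-\Psi^*(y))$.

If $\vartheta>0$, then $q\ge1$, and we put $\varphi(z)=\lim h(Hz)/(\sigma H^2)$. For $q=1$ this is $h(Rz)/(\sigma_0R^2)$. For $q>1$ it is $z/\vartheta$ when $z\ge0$ and $\infty$ when $z<0$. If $\vartheta=0$, we put $\varphi(0)=0$ and $\varphi=\infty$ elsewhere.

The *cost* of a pair $(V,U)$ is $\frac12\int\Psi(V)+\int\varphi(U)$. Call a pair of finite cost *regular* if:

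- $V\in C_c$ is even and nonnegative, and $U\in C_c^\infty$;
- its mass exceeds $1$ and its moment is less than $1$;
- $\min RU>-1$ in the case $q=1$.

Let $J$ be the infimum of the costs of regular pairs. The positivity argument of Section 1 gives $J>0$. Also $J<\infty$: if $\vartheta>0$, then $\varphi$ is finite on $[0,\infty)$, and if $\vartheta=0$, then eventually $\sigma=\min(1,\tau)$ and $\Psi$ is finite.

Below, $b$ ranges over the functions $b_j$ with $\sigma_0\max b_j<1$, and

$$G(b,\mu)=\frac12\int b\,d\mu-\frac12\int\Psi^*(b)\,d\xi .$$

**Lemma 1.** *Let $\mu$ be an even measure and $U_1,U_2,\dots$ real functions in $L_2$. If $\mu+\sum|\hat U_i|^2d\xi$ has mass $1$ and moment at most $1$, then*

$$\sup_bG(b,\mu)+\sum_i\int\varphi(U_i)\ge J .$$

*Proof.* Assume that the left side is finite, and fix $t>1$. Let $\omega$ be a smooth even probability density with small support. Let $V$ be $\mu*\omega$ multiplied by a wide even cutoff with values in $[0,1]$. Then $\int bV\le\int(b*\omega)d\mu$, and Jensen's inequality gives $\int\Psi^*(b*\omega)\le\int\Psi^*(b)$. Taking the supremum over $b$, we get $\frac12\int\Psi(V)\le\sup_bG(b,\mu)$.

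Mollify and cut off finitely many $U_i$ in the same way. This does not increase $\int\varphi(U_i)$. Let $U$ be the sum of distant translates of the results. The cross terms in its moment are small by the Riemann–Lebesgue lemma. Thus $(V,U)$ can be given mass greater than $t^{-s}$ and moment less than $t^s$.

The pair $\big(t^{p+s}V(t\,\cdot),\ t^{(s-p)/2}U(\cdot/t)\big)$ has the mass multiplied by $t^s$ and the moment by $t^{-s}$. If $U\ne0$, then $s\le p/2$, so $t^{(s-p)/2}<1$. Hence the new pair is regular, and its cost has grown by a factor at most $t^{p+2s}$. Let $t\downarrow1$. ∎

In the next lemma $u$ is a real function either on $\mathbb R^p$ or on $\mathbb R^p/a\mathbb Z^p$. Let $T_b$ be convolution with the inverse Fourier transform $\check b$. Define the spectral measure $\mu_u$ by $\langle u,T_bu\rangle=\int b\,d\mu_u$, and let $\|u\|_*$ be the supremum of the $L_2$-norms of $u$ over unit cubes. Since $\check b$ decreases rapidly, $\|T_bu\|_\infty\le C_b\|u\|_*$.

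**Lemma 2.** *Let $u\ge-1/H$ and an even $V\ge0$ depend on $\varepsilon$, and let $\mu_u+Vd\xi$ have mass $1$ and moment at most $1$. Let $J'<J$. Along a subsequence there is a fixed $b$ with the following property. For every $\delta>0$ one can choose sets $\Omega$ and functions $W$ so that, for $w=u1_{\Omega^c}$ and small $\varepsilon$:*

a) $\displaystyle G(b,\mu_w+Vd\xi)+\frac1{\sigma H^2}\int_\Omega\big[W(1+Hu)-e^W+1\big]\ge J'$;

b) $\sigma H\|w\|_*\le\delta\log(e+H)$;

c) *$\Omega$ is empty if $\vartheta=0$. Otherwise it consists of a bounded number of cubes of a lattice of mesh $a2^{-i}\asymp1$. On each of them $W$ is a constant from $2^{-i}\mathbb Z$, and $|W|\le C\log(e+H)$.*

*Proof.* The moment bound gives tightness, so we may assume that $\mu_u\to\mu$ and $Vd\xi\to\mu_0$ weakly. If $\vartheta=0$, then a) follows from Lemma 1 applied to $\mu+\mu_0$, and b) from $\|u\|_*\le1$.

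For $\vartheta>0$ we use the concentration-compactness method [17]. Cut the space into congruent cubes of side between $1$ and $2$. List their centres $y_1,y_2,\dots$ in decreasing order of the integral of $u^2$ over the cube. The $i$-th integral is at most $1/i$.

The moment bound gives $\|u(\cdot+x)-u\|\le C|x|^{\min(s,1)}$, so translates of $u$ are precompact in $L_{2,\mathrm{loc}}$. By a diagonal choice, each $u(y_i+\cdot)$ converges locally, and each distance between $y_i$ and $y_j$ either stays bounded or tends to infinity. Keep one point from each class of points at bounded distance. Call these points $x_1,x_2,\dots$ and the corresponding limits $U_1,U_2,\dots\in L_2(\mathbb R^p)$.

Put $\Omega(m,r)=\bigcup_{i\le m}(x_i+[-r,r]^p)$. If $\Omega(m,r)\subset\Omega\subset\Omega(m,2r)$, then for every even $b\in C_c^\infty$

$$\lim_{r\to\infty}\limsup_{\varepsilon\to0}\Big|\int b\,d\mu_w-\int b\,d\mu+\sum_{i\le m}\int b|\hat U_i|^2\Big|=0.\tag{9}$$

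Indeed, let $u_i$ be the restriction of $u$ to $x_i+[-r/2,r/2]^p$. In this double limit, $\|u-w-\sum u_i\|\to0$ and $\langle u_i,T_bu_i\rangle\to\int b|\hat U_i|^2$. The cross terms between $w,u_1,\dots,u_m$ are bounded by $\int_{|x|\ge r/2}|\check b|$.

By (9), the measure $\mu'=\mu-\sum_i|\hat U_i|^2d\xi$ is nonnegative. Lemma 1 provides $b$ and $m$ such that

$$G(b,\mu'+\mu_0)+\sum_{i\le m}\int\varphi(U_i)>J'.$$

Increase $m$, and then take $r$ large, so that $\Omega(m,r)$ contains as many of the first cubes as we please. Let $\Omega$ be the union of the cubes of a fine lattice of mesh $a2^{-i}\asymp1$ that meet $\Omega(m,r)$. Then $\|w\|_*\le\delta$, which gives b). By (9), the first term in a) is at least $G(b,\mu'+\mu_0)$, up to an arbitrarily small error. It remains to choose $W$.

If $q>1$, then $U_i\ge0$. Take $W=\lfloor\log H\rfloor$ on $\Omega$. The second term in a) has lower limit at least $\vartheta^{-1}\sum_{i\le m}\int_{[-r,r]^p}U_i$, which suffices for large $r$.

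If $q=1$, use $h(z)=\sup_y[y(1+z)-e^y+1]$ to choose $W_i\in C_c$ for which $\int[W_i(1+RU_i)-e^{W_i}+1]$ is close to $\int h(RU_i)$. Take $r$ large enough to cover their supports, and let $W$ be a sufficiently fine step approximation of $\sum_{i\le m}W_i(\cdot-x_i)$. ∎

We shall twice use the following inequality. For $\eta\in(0,1)$ there is $\delta'>0$ such that, uniformly in $|y|\le\eta$ and $|z|\le\delta'\log(e+H)$,

$$h^*(z+y)\le\tfrac12e^{2\eta}(z+y)^2+o(1)\,z^2/\sigma.\tag{10}$$

Since $h^*(x)\le x^2e^{|x|}/2$, the first term suffices when $|z|\le\eta$. For bounded $H$ and small $\delta'$ this is the only case. If $H\to\infty$ and $|z|>\eta$, the left side is at most $2z^2(e+H)^{2\delta'}$, and $\sigma(e+H)^{2\delta'}\to0$ for $\delta'<1/2$.

**Lemma 3.** $I_\varepsilon(n)/\Gamma\to J$.

*Proof.* Substituting regular pairs in (8) shows that the upper limit is at most $J$.

Conversely, take pairs $(V,u)$ that minimize (8) up to $o(1)$. We may assume that $V$ is even and the mass is $1$. Apply Lemma 2 with $\delta$ so small that $z=\sigma HT_bw$ satisfies the condition of (10). Young's inequality gives

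$$\psi(\tau V)\ge\sigma\tau bV-\psi^*(\sigma b),\qquad h(Hu)\ge W(1+Hu)-e^W+1\ \text{ on }\Omega,$$

and $h(Hw)\ge zHw-h^*(z)$. By the last inequality, (10) and $\sigma b\le1$,

$$\frac1{\sigma H^2}\int h(Hw)\ge\int\big(b-\tfrac12e^{2\eta}\sigma b^2\big)d\mu_w-o(1)\ge\frac12\int b\,d\mu_w-C_b\eta-o(1).$$

Adding the three bounds and using a), we see that the lower limit of (8) is at least $J'-C_b\eta$. Let $\eta\downarrow0$ and then $J'\uparrow J$. ∎

In particular, $I_\varepsilon(n)\asymp\Gamma$ uniformly in $n$ as $\varepsilon\to0$. Put $\bar n=\sqrt\kappa/\varepsilon^2=R^q\varepsilon^{-2-q}$. Since $\Gamma\le(n/\bar n)^2$, the definitions show that for small $\varepsilon$ and $\Gamma\ge1$

$$\bar n\le n\le\Gamma\bar n,\qquad\sigma\ge\kappa^{-1/2},\qquad\sigma H\le\varepsilon\Gamma.\tag{11}$$

**4.** The next two lemmas concern a single window of length $n=n_l$. In both we assume that $\varepsilon\to0$ and $I=I_\varepsilon(n)\to\infty$.

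**Lemma 4.** *If the observations have density $f$, then $P\{M_l\ge(1-\alpha)I\}\to1$ for every $\alpha>0$, uniformly in $f\in\mathcal F_\varepsilon$.*

*Proof.* Take any sequence of such densities. Suppose first that $\|f-1\|$ stays away from zero. By compactness we may assume that $f\to f_*\ne1$ in $L_2$. Some fixed peak with $\Omega=T$ has $\int(Wf_*-e^W+1)>0$. Hence $M_l\ge cn$ with probability tending to one, whereas $I\le n\varepsilon^2/2$.

Now let $\|f-1\|\to0$. Since $I_\varepsilon$ is nondecreasing in $\varepsilon$, we may assume that $\|f-1\|=\varepsilon$. Write $f(x)=1+Hu(ax)$ and apply Lemma 2 with $V=0$. After $b$ is chosen, fix a small $\eta$, and then a small $\delta$.

*The tuning.* By (11), $\log a$ and $\log(1/\sigma)$ are $O(\sqrt l)$. So $(\Omega,W)$, contracted to $T$, is a peak of order $l$, and $a,\sigma$ are within a factor $1+o(1)$ of values allowed in 1⁰. Rounding them replaces $b$ by functions converging to $b$ in $C_c^\infty$ and affects none of the estimates below.

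*The peak.* Write $Z=Z_1+Z_2$, where $Z_1=\sum_jW(X_j)-n\int(e^W-1)$. The mean of $Z_1/\Gamma$ is the second term in Lemma 2 a). If the peak is nonempty, then $\vartheta>0$, and $\Gamma\ge c/\varepsilon$ by (11). Consequently $\mathrm{pen}=O(\log(1/\varepsilon))=o(\Gamma)$, and

$$\operatorname{Var}Z_1\le Cn\kappa^{-1}(1+H)\log^2(e+H)\le C\Gamma\log(e+H)=o(\Gamma^2).$$

*The recursive estimate.* Put $f^\circ=\chi(f-1)=Hw(a\,\cdot)$. Then

$$Z_2\ge Y+\sum_{j<n}\Big[\langle g_j,f^\circ\rangle-\int h^*(g_j)\Big],\qquad Y=\sum_{j<n}\Big[(\chi g_j)(X_{j+1})-\int\chi g_jf\Big].$$

Write $g_j=\bar g_j+\Delta_j$, where $\bar g_j=Eg_j=jK_j*f^\circ$. The kernel $K_j$ is a trigonometric polynomial of degree $O(a)$ with $0\le\hat K_j\le C\sigma/n$. Hence

$$\|\bar g_j\|^2\le C\sigma\Gamma/n,\qquad E\|\Delta_j\|^2\le j\|K_j\|^2\le C\kappa\sigma^2/n\le C\Gamma/n .$$

Every trigonometric polynomial $Q$ of degree $O(a)$ satisfies

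$$\int Q^2f\le\|Q\|^2+\varepsilon\|Q\|_\infty\|Q\|\le C(1+H)\|Q\|^2.\tag{12}$$

Since $Y$ is a martingale, (11), (12) and the bound $\int(K_j^2*f)f\le\|K_j\|^2\|f\|^2$ give

$$EY^2\le\sum_{j<n}\Big[\int\bar g_j^2f+j\int(K_j^2*f)f\Big]\le C(1+H)\sigma\Gamma+C\Gamma=o(\Gamma^2).$$

Similarly, for $F=f^\circ$ and for $F=\bar g_j$,

$$E\langle\Delta_j,F\rangle^2\le j\int(K_j*F)^2f\le C(1+H)\sigma\Gamma/n^2=o(\Gamma^2/n^2).$$

Separating the diagonal of the integral square deviation $\|\Delta_j\|^2$ from its degenerate off-diagonal part, we get

$$\operatorname{Var}\|\Delta_j\|^2\le16j\|K_j\|^4+2j^2\|K_j*K_j\|^2\|f\|^2\le C\frac{\Gamma^2}{n^2}\Big(\frac1n+\frac1\kappa\Big).$$

All these bounds are uniform in $j<n$.

We check that (10) applies with $z=\bar g_j$ and $y=\Delta_j$. The multiplier $j\hat K_j(k)/\sigma$ is the value at $k/a$ of the function $(j/n)b/(1-(1-j/n)\sigma b)$. These functions have a common compact support and uniformly bounded derivatives of each order. Thus

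$$\|\bar g_j\|_\infty\le C_b\sigma H\|w\|_*\le C_b\delta\log(e+H).$$

Put $t=\sigma\kappa/n\le\varepsilon^2$. The independent summands of $\Delta_j(x)$ are bounded by $Ct$. By (12), their total variance is at most $Ct\sigma(1+H)\le Ct\log(1/t)$. The supremum of $|\Delta_j|$ is at most twice its maximum on a grid of $C\kappa$ points, and $n\kappa\le t^{-C}$. Bernstein's inequality gives

$$P\Big\{\max_{j<n}\|\Delta_j\|_\infty>\eta\Big\}\le Ct^{-C}\exp\Big(-\frac{c\eta^2}{t\log(1/t)}\Big)\to0 .$$

Combining (10) with the preceding estimates, we obtain

$$Z_2\ge\sum_{j<n}\Big[\langle\bar g_j,f^\circ\rangle-\tfrac12\|\bar g_j\|^2-\tfrac j2\|K_j\|^2\Big]-C_b\eta\Gamma-o_P(\Gamma).\tag{13}$$

Comparison with integrals over $j/n\in[0,1]$ gives

$$\sum_{j<n}\Big[j\hat K_j(k)-\tfrac12j^2\hat K_j(k)^2\Big]=\frac{n\beta_k}2+O(\sigma),\qquad\sum_{j<n}j\hat K_j(k)^2=\psi^*(\beta_k)+O\Big(\frac{\sigma^2}n\Big).$$

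By Parseval's identity, the sum in (13) equals $\Gamma G(b,\mu_w)+o(\Gamma)$. Lemma 2 a) now yields

$$Z-\mathrm{pen}\ge(J'-C_b\eta-o_P(1))\Gamma,$$

and Lemma 3 completes the proof. ∎

**Lemma 5.** *Let also $\log l=o(I)$, and fix $\alpha>0$. If randomized tests based on $n$ observations reject uniformity with probability at most $e^{-(1+2\alpha)I}$ under $P_\infty$, then the infimum of their power over $\mathcal F_\varepsilon$ tends to zero.*

*Proof.* Fix $\eta\in(0,1)$ and a regular pair $(V,U)$ of cost less than $(1+\eta)J$. We add a peak to a Gaussian prior of the kind used in [10].

The functions $\phi_k=\cos2\pi kx+\sin2\pi kx$, $k\ne0$, are orthonormal. Put $v_k=\varepsilon^2\kappa^{-1}V(k/a)$ and, on $T=[-1/2,1/2)^p$,

$$f_\theta=1+HU(a\,\cdot)-c_\varepsilon+g_\theta,\qquad c_\varepsilon=\frac H\kappa\int U,\qquad g_\theta=\sum_{k\neq0,\ v_k>0}\theta_k\phi_k .$$

First let the $\theta_k$ be independent $N(0,v_k)$, and put $\varepsilon_1=\varepsilon\log(1/\varepsilon)$. By Chebyshev's inequality, $f_\theta$ satisfies both inequalities defining $\mathcal F_\varepsilon$ with probability tending to one. By a union bound on a grid, $P\{\|g_\theta\|_\infty>\varepsilon_1\}$ is smaller than every power of $\varepsilon$.

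Multiply this Gaussian density by $\min\{1,(2-\|g_\theta\|_\infty/\varepsilon_1)_+\}^2$ and normalize. Call the result $\pi$. On its support $f_\theta$ is a density, bounded away from zero and equal to $1+o(1)$ off a set of measure $O(1/\kappa)$. Moreover $\pi\{f_\theta\in\mathcal F_\varepsilon\}\to1$ and, uniformly in $k$ and $\theta$,

$$E_\pi\theta_k^2\le(1+\varrho)v_k,\qquad\int\frac{(\partial_k\pi)^2}\pi\le\frac{1+\varrho}{v_k},\qquad\int\frac{\phi_k^2}{f_\theta}\le1+o(1),$$

where $\varrho$ is smaller than every power of $\varepsilon$.

By the van Trees inequality [18], the mean square error of any estimate of $\theta_k$ from $j$ observations is at least the reciprocal of $jE_\pi\int\phi_k^2/f_\theta+\int(\partial_k\pi)^2/\pi$. Subtracting this bound from $E_\pi\theta_k^2$, we find that the posterior mean $\tilde g_j$ of $g_\theta$ satisfies

$$E\|\tilde g_j\|^2\le(1+o(1))\sum_k\frac{jv_k^2}{1+jv_k}+C\varrho\varepsilon^2 .$$

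Summing over $j$ and using (11), we get

$$\sum_{j<n}E\|\tilde g_j\|^2\le(1+o(1))\sum_k\psi(nv_k)+o(\Gamma)=\Gamma\int\Psi(V)+o(\Gamma).$$

Let $P_\pi$ be the mixture law of the sample and $\mathcal L=dP_\pi/dP_\infty$. The chain rule gives

$$E_\pi\log\mathcal L=\sum_{j<n}E\int h\big(HU(ax)-c_\varepsilon+\tilde g_j(x)\big)dx .$$

Here $|\tilde g_j|\le2\varepsilon_1$ and $nc_\varepsilon^2=o(\Gamma)$. The support of $U(a\,\cdot)$ contributes $\Gamma\int\varphi(U)+o(\Gamma)$. On its complement we use $h(z)\sim z^2/2$. Thus $E_\pi\log\mathcal L\le(1+\eta)I$ for small $\varepsilon$, by Lemma 3.

It remains to pass from the mean to probability. By (7), $E_\pi(e^{M_l}/\mathcal L)\le3l^5=e^{o(I)}$. Lemma 4 therefore gives $P_\pi\{\log\mathcal L\ge(1-\eta)I\}\to1$. Also $E_\pi(\log\mathcal L)_-\le1$. Comparing these facts with the bound on the mean, we obtain

$$P_\pi\{\log\mathcal L>(1+\alpha)I\}\le2\eta/\alpha+o(1).$$

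The power of the test under $P_\pi$ is then at most $e^{-\alpha I}+2\eta/\alpha+o(1)$. Since $\eta$ is arbitrary, the lemma follows. ∎

**5.** We can now prove the results of Section 1.

*Proof of Theorem 1.* Write $n^*=n^*(L)$ and fix $\alpha\in(0,1)$. Since $n_{l+1}/n_l\to1$, we can choose $n=n_l\sim(1\pm\alpha)n^*$ with either sign. By (3), Lemma 3 and (11), $\bar n\le n\le CL\bar n$. Hence

$$\log(\gamma/n)=L+O(\log L),\qquad\log l=O(\log\log n)=o(L).$$

Take the plus sign. Then $I_\varepsilon(n)\ge(1+\alpha-o(1))L$, while the threshold of order $l$ is $(1+o(1))L$. By Lemma 4, a window of order $l$ lying after the change gives an alarm with probability $1-o(1)$, uniformly in $f$. Every block of $n_l+d_l$ consecutive observations after the change contains such a window. Disjoint blocks are independent of each other and of the past. Therefore

$$\mathcal D(N_\gamma)\le\frac{n_l+d_l}{1-o(1)}=(1+\alpha+o(1))n^* .$$

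Take the minus sign, and let $E_\infty N\ge\gamma$. As in [6], there is $\nu$ with $P_\infty(N>\nu)>0$ and

$$P_\infty(N\le\nu+n\mid N>\nu)\le2n/\gamma .$$

Otherwise we would have $P_\infty(N>jn)\le(1-2n/\gamma)^j$ for all $j$, and $E_\infty N\le\gamma/2$.

Given $N>\nu$, the event $N\le\nu+n$ is a randomized test based on $X_{\nu+1},\dots,X_{\nu+n}$. Its level is at most $e^{-(1-o(1))L}$, while $I_\varepsilon(n)\le(1-\alpha+o(1))L$. By Lemma 5, its power against some $f\in\mathcal F_\varepsilon$ is $o(1)$. For this $f$,

$$E_{\nu,f}(N-\nu\mid N>\nu)\ge(1-\alpha-o(1))n^* .$$

Pollak's delay does not exceed Lorden's, so letting $\alpha\downarrow0$ proves the theorem for both. ∎

*Proof of Theorem 2.* By (3), it suffices to evaluate $I_\varepsilon(n)$ up to a factor $1+o(1)$.

Among nonnegative functions of mass $x$ and moment at most $y$, the convex functional $\frac14\int V^2$ is minimized by a multiple of $(1-|\xi/r|^{2s})_+$ with $r^{2s}=(q+2)y/(qx)$. The minimum is $Ax^{2+q}y^{-q}$. By scaling, the infimum of $\int U$ over $U\ge0$ of mass $x$ and moment at most $y$ is $Bx^{(1+q)/2}y^{-q/2}$.

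a) Here $H$ is bounded, so $L\asymp\kappa\min(\tau,\tau^2)$ at $n=n^*$. Hence $\tau\to0$, $\sigma=\tau$ and $\vartheta=0$. It follows that $J=A$ and $I_\varepsilon(n)\sim A\kappa\tau^2$, which is (4).

b) Here $H\to0$, so $\vartheta=0$ and regular pairs have $U=0$. The proof of Lemma 3 gives the first assertion. If $L/\kappa\to\infty$, then $\tau\to\infty$, $\Psi(z)=z$ and $J=1/2$.

c) Here $\sigma_0=0$, $\max(\rho,\vartheta)=1$ and $B\log H\sim\Lambda$. Define

$$z_q=\inf_{0<x,y<1}\frac{(1-x)^{(1+q)/2}(1-y)^{-q/2}}{(1-x^{2+q}y^{-q})_+}.$$

Then $\Phi(z)=z^2$ for $z\le z_q$ and $\Phi(z)<z^2$ for $z>z_q$. Letting $x=y\to0$ shows that $z_q\le1$.

By convexity, $1-x^{2+q}y^{-q}\le(2+q)(1-x)-q(1-y)$. So where the denominator is positive, it is at most $(2+q)(1-x)$ and the numerator is at least $c(1-x)^{1/2}$. Thus $z_q>0$. As $z\to\infty$, nearly minimizing points in the definition of $\Phi$ have $x\to0$, so $\Phi(z)\sim z$. Also $\Phi$ satisfies (3), and is therefore continuous and strictly increasing.

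Lemma 1 and the two extremal values above give $J=A$ if $\vartheta=0$, $J=B$ if $\rho=0$, and otherwise

$$J=\inf_{0<x,y<1}\Big\{\frac A\rho\,\frac{x^{2+q}}{y^q}+\frac B\vartheta\,\frac{(1-x)^{(1+q)/2}}{(1-y)^{q/2}}\Big\}.$$

In all three cases Lemma 3 reads

$$I_\varepsilon(n)\sim\frac{\Lambda^2}{A\varepsilon^2}\,\Phi\Big(\frac{An\varepsilon^{3+q}}{R^q\Lambda}\Big).$$

This gives (5), and the other assertions follow from the properties of $\Phi$. ∎

Inequality (7) and Lemmas 4 and 5 also solve the corresponding problem for a fixed sample.

**Corollary.** *Let $s,R>0$ and $\beta\in(0,1)$ be fixed, $\varepsilon\to0$ and $L/\log\log(1/\varepsilon)\to\infty$. The least sample size for which some test of uniformity has level $e^{-L}$ and power at least $\beta$ on $\mathcal F_\varepsilon$ is $(1+o(1))n^*(L)$.*

**Remark.** The constant $A$ is that of Ermakov and Ingster [10, 11]. Theorem 1 joins their square-root regime to the regime of Lorden [4], in which the delay is linear in $\log\gamma$. The last formula of Theorem 2 has no counterpart in the Gaussian models of [12, 13], where every signal of norm $\varepsilon$ carries the same information. A similar competition between many small terms and one large term is known for sums with semiexponential tails [19].

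The density before the change is assumed known. A known density other than the uniform one can be made uniform by a change of variables, and smoothness and distance are then measured in the new variables. The range $L=O(\log\log(1/\varepsilon))$ is not covered. Each estimate (6) is updated without storing the sample, but their number is large, and no computational efficiency is claimed for $N_\gamma$.

### REFERENCES

1. *C. Wolverton, T. Wagner*. IEEE Trans. Inform. Theory, **15**, 258–265, 1969.
2. *E. Nadaraya, P. Babilua*. On the Wolverton-Wagner estimate of a distribution density. Bull. Georg. Natl. Acad. Sci., 2007.
3. *P. Bickel, M. Rosenblatt*. Ann. Statist., **1**, 1071–1095, 1973.
4. *G. Lorden*. Ann. Math. Statist., **42**, 1897–1908, 1971.
5. *M. Pollak*. Ann. Statist., **13**, 206–227, 1985.
6. *T. L. Lai*. IEEE Trans. Inform. Theory, **44**, 2917–2929, 1998.
7. *Y. Liang, V. Veeravalli*. Quickest change detection with post-change density estimation. IEEE Trans. Inform. Theory, **70**, 2024.
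8. *A. Saha, A. Ramdas*. arXiv:2607.28322, 2026.
9. *Y. Chen, T. Wang, R. Samworth*. J. Roy. Statist. Soc. B, **84**, 234–266, 2022.
10. *M. Ermakov*. Theory Probab. Appl., **35**, 667–679, 1990.
11. *Yu. Ingster, I. Suslina*. Nonparametric goodness-of-fit testing under Gaussian models. New York, Springer, 2003.
12. *P. Ji, M. Nussbaum*. arXiv:1210.8162, 2012.
13. *I. Kim*. arXiv:2606.31593, 2026.
14. *E. Carlen, M. Loss*. Internat. Math. Res. Notices, 7, 213–215, 1993.
15. *H. Robbins, D. Siegmund*. Ann. Statist., **2**, 415–436, 1974.
16. *G. Lorden, M. Pollak*. Ann. Statist., **33**, 1422–1454, 2005.
17. *P.-L. Lions*. Ann. Inst. H. Poincaré Anal. Non Linéaire, **1**, 109–145, 1984.
18. *R. Gill, B. Levit*. Bernoulli, **1**, 59–79, 1995.
19. *A. Nagaev*. Theory Probab. Appl., **14**, 51–64, 1969.
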